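# How Large Must a Population Be to Justify Myopic Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Models of learning in games assume that agents make no attempt to influence their future opponents, and defend this assumption by placing the agents in a large, randomly matched population. We determine how large the population must be. There are $M$ agents, who see only their own matches and give every action some fixed minimum probability, and the horizon is $T=1/(1-\delta)$. If $T$ is small relative to $(\log M)^2$, myopic play is approximately optimal in every game and against all learning rules. This condition is sharp: if $T$ is large relative to $(\log M)^2$, cooperation in a prisoner's dilemma is an approximate equilibrium despite the noise. Against rules that respond only to opponents' past actions, $T=o(M)$ suffices. Against stochastic fictitious play, the shortest horizon at which one agent can move aggregate play is $M^{1+1/\lambda+o(1)}$ whenever the maximal expansion rate $\lambda$ of the representative-agent dynamic is positive.

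# 1 Introduction

Consider an agent who plays a game repeatedly and learns as he goes. Most of learning theory supposes that he treats his opponents' behavior as exogenous. Against a fixed opponent this is a mistake, since the opponent is learning from him and could be taught. The usual defense, given by Fudenberg and Kreps [1993], is that the agents are drawn from a large population and matched at random.

Fudenberg and Takahashi [2008] analyze stochastic fictitious play (SFP) in such a population, with each agent observing only his own matches. They give conditions under which the predictions of the representative-agent model survive, and they observe that regret-based learning relies on the same defense of myopia. The defense itself is taken as given. Their footnote 2 notes that the population must be large in comparison with the agents' patience, and refers to the calibrations of Ellison [1997]. This paper finds the required relation between the population size $M$ and the horizon $T=1/(1-\delta)$.

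Without noise the answer is familiar. An agent can affect at most $2^n$ others in $n$ periods, and the contagion strategies of Kandori [1992] and Ellison [1994] do spread exponentially, so the critical horizon is of order $\log M$. But SFP and its relatives are noisy: every action always has probability at least some $\eta>0$. One agent's action is then mixed with the random choices of a constant fraction of the population. It is natural to expect that he will go unnoticed for a number of periods that is polynomial in $M$.

Our main result is that this expectation is wrong, and that noise contributes exactly one more logarithm. If $T/(\log M)^2\to0$, the loss from myopia vanishes in every game, uniformly over all noisy rules that the other agents might use (Theorem 1). These rules may be heterogeneous and may have unbounded memory. If instead $T/(\log M)^2\to\infty$, there is a noisy rule that detects a single persistent deviator and sustains cooperation as an approximate equilibrium (Theorem 2). It uses no identities, messages, or public signals. A defense of myopia that covers all learning rules therefore needs a population that is exponential in $\sqrt T$.

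The rule in Theorem 2 works because agents remember their own random choices and later offset them. Belief-based rules, which respond only to what opponents have done, cannot do this. For these rules the loss from myopia is $O(\sqrt{T/M})$ (Theorem 3). For SFP we find the exact exponent in every game (Theorem 4). An agent is statistically invisible for about $M$ periods, after which his effect of order $1/M$ must still be amplified. If the representative-agent dynamic has maximal expansion rate $\lambda>0$, the shortest horizon at which he can move aggregate play is $M^{1+1/\lambda+o(1)}$.

The proof of Theorem 1 conditions on the whole path of aggregate play. This turns the interacting agents into independent ones subject to an adding-up constraint. The question becomes how accurately a noisy agent can control a weighted sum of his own history. We show that the best accuracy in $n$ periods is $e^{-O(\sqrt n)}$, and a local limit argument converts this into a bound on influence.

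# 2 Preliminaries

## 2.1 Stage Game and Matching

The stage game is symmetric, with a set $S$ of $m\ge2$ actions and payoff function $u:S^2\to[0,1]$. The set of mixed actions is $\Sigma$. We identify actions with the vertices of $\Sigma$, extend $u$ bilinearly, and write $|\cdot|$ for the Euclidean norm.

We use the matching model of Fudenberg and Takahashi [2008, Section 3.2]. There is an even number $M$ of agents, labeled $0,\dots,M-1$. In each period they are paired uniformly at random, independently of the past. Agent $i$ plays $a_{i,t}$ and observes his partner's action $y_{i,t}$, but not his partner's identity. His *personal history* is $h_{i,t}=(a_{i,k},y_{i,k})_{k\le t}$.

## 2.2 Learning Rules

A *rule* maps personal histories to $\Sigma$. Agents randomize independently. A rule is *$\eta$-smoothed* if it always gives each action probability at least $\eta$. It is *belief-based* if it depends only on the observations $(y_{i,k})_{k\le t}$. SFP is smoothed and belief-based. Regret matching (Hart and Mas-Colell [2000]) and regret testing (Foster and Young [2006]) are smoothed once trembles are added, but they use the agent's own past actions.

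Agents $1,\dots,M-1$ use $\eta$-smoothed rules. The rules may differ across agents and may depend on $M$ and $\delta$, but $\eta$ and $m$ are fixed.

## 2.3 The Loss from Myopia

Agent 0 knows the others' rules and may use any rule $\sigma$, smoothed or not. His payoff is
$$U(\sigma)=(1-\delta)\sum_{t\ge1}\delta^{t-1}E_\sigma\, u(a_{0,t},y_{0,t}).$$
A rule is *myopic* if it always plays a best response to the true conditional distribution of $y_{0,t}$ given $h_{0,t-1}$. The *loss from myopia* is
$$\mathcal L=\sup_\sigma U(\sigma)-\inf_{\sigma\text{ myopic}}U(\sigma).$$
A myopic agent forecasts correctly, so $\mathcal L$ measures only the cost of ignoring the future consequences of his actions.

**Lemma 1.** *Suppose there is a random sequence $(y_1,\dots,y_n)$, whose law does not depend on $\sigma$, with the following property. For every $\sigma$, the law of $h_{0,n}$ is within $\varepsilon$ in total variation of its law when $\sigma$ is played against this exogenous sequence. Then in period $n$ no rule earns more than $2\varepsilon$ above any myopic rule.*

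*Proof.* Let $s(y_1,\dots,y_{n-1})$ be a best response to the conditional law of $y_n$ in the exogenous sequence, and let $v$ be its expected payoff. No rule earns more than $v$ against that sequence, so none earns more than $v+\varepsilon$ in the population. A myopic rule earns at least what it would earn by switching to $s(\cdot)$ in period $n$, which is at least $v-\varepsilon$. $\square$

# 3 Arbitrary Rules with Personal Histories

## 3.1 A Sufficient Population Size

The first lemma limits how accurately a noisy agent can control a weighted sum. Write $\|x\|$ for the distance from $x$ to $2\pi\mathbb Z$, and $\operatorname{Var}Y=E|Y-EY|^2$ for complex $Y$.

**Lemma 2.** *Let $Z_1,\dots,Z_n$ take values in a finite alphabet, and suppose that each letter always has conditional probability at least $p>0$ given the past. For real functions $d_t$, let*
$$W=\sum_t d_t(Z_t),\qquad r_t=\max_{\alpha,\alpha'}\|d_t(\alpha)-d_t(\alpha')\|,\qquad r=\max_t r_t.$$
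*Then $\operatorname{Var}(e^{iW})\ge e^{-C\sqrt n}\,r^2$, where $C$ depends only on $p$.*

*Proof.* Suppose that, given the letters before some fixed date, there are two events of conditional probability at least $q$ on which the values of $W$ are at least $\Delta$ apart modulo $2\pi$. Then the conditional variance of $e^{iW}$ is at least $q^2\Delta^2/3$, and hence so is its variance. We find such events.

Assume $r>0$, and let $k\ge0$ be the smallest index with $R:=\sum_{t>k}r_t\le1$. If $k\ge1$ and $R<1/3$, then $r_k>2/3$. The two letters that attain $r_k$ separate $W$ by at least $r_k-R>1/3$, whatever follows them. We take $q=p$ and $\Delta=1/3\ge r/10$.

Otherwise $k=0$ or $R\ge1/3$, and in both cases $R\ge r/10$. For $t>k$ we have $r_t\le1$. After adding multiples of $2\pi$, the values of $d_t$ therefore span a real interval of length $r_t$.

Divide the dates after $k$ into at most $\ell=\lceil\sqrt n\rceil$ consecutive blocks of length at most $\ell$. Let $R_j$ be the sum of $r_t$ over the dates after block $j$, with $R_0=R$. Take the first $j$ with $R_j\le R_{j-1}/3$. It exists because the last $R_j$ is zero, and it satisfies $R_{j-1}\ge3^{1-\ell}R$.

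Given the letters before block $j$, consider the event that every letter in the block maximizes its $d_t$, and the event that every letter minimizes it. Each has probability at least $p^\ell$. The difference in $W$ between them is at most $R_{j-1}\le1$, and it is at least
$$(R_{j-1}-R_j)-R_j\ge R_{j-1}/3\ge3^{-\ell}r/10 .$$
So we take $q=p^\ell$ and $\Delta=3^{-\ell}r/10$. $\square$

The second lemma says that the distribution of a sum of independent lattice vectors is locally almost flat, provided that no linear function of a summand is too predictable.

**Lemma 3.** *Let $\Lambda=M^{1/50}$ and $D\le\Lambda$. Let $V_1,\dots,V_{M-1}$ be independent random vectors in $\{0,1\}^D$, with sum $V$, such that*
$$\operatorname{Var}\big(e^{i\langle\xi,V_j\rangle}\big)\ge|\xi|^2/\Lambda\qquad\text{for all }j\text{ and all }\xi\in[-\pi,\pi]^D .$$
*If $M$ is large and $P(V=z)\ge e^{-\Lambda}$, then for every $v\in\{-1,0,1\}^D$,*
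$$P(V=z+v)=P(V=z)\big(1+O(M^{-1/3})\big).$$
*The implied constant is absolute.*

*Proof.* See Appendix. $\square$

Let $N_t(s,s')$ be the number of agents with $(a_{i,t},y_{i,t})=(s,s')$, and call $N=(N_1,\dots,N_n)$ the *census*. The distribution of actions in period $t$ is $x_t(s)=\sum_{s'}N_t(s,s')/M$. It is also the distribution of observations.

**Theorem 1.** *There is $c=c(m,\eta)>0$ such that the following holds for all sufficiently large $M$, uniformly over the $\eta$-smoothed rules of agents $1,\dots,M-1$. For each $n\le c(\log M)^2$ there is a distribution $\nu$ over censuses such that, for every $\sigma$, the law of $(N,h_{0,n})$ is within $M^{-1/60}$ in total variation of its law in this experiment: draw $N$ from $\nu$, and then let $\sigma$ play against independent draws from $x_1,\dots,x_n$.*

*Consequently,*
$$\mathcal L\le2M^{-1/60}+\delta^{\lfloor c(\log M)^2\rfloor},$$
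*which tends to zero if $T/(\log M)^2\to0$.*

*Proof.* Let $\Lambda=M^{1/50}$. Call a census *interior* if it is feasible and $x_t(s)\ge\eta/2$ for all $t$ and $s$.

*Step 1: Reduction to independent agents.* The matching is invariant under relabeling of the agents. Hence, given the period-$t$ actions, the probability of a profile of observations depends only on the resulting table $N_t$. Call it $\omega(N_t)$.

For an interior census $N$, let $Q^N$ be the law under which the agents are independent and each plays his rule against independent draws from $x_1,\dots,x_n$. Consider any profile of personal histories with census $N$. The probabilities of the agents' own choices enter its true probability and its $Q^N$-probability in the same way. The ratio of the two is therefore
$$\Omega(N)=\prod_{t\le n}\frac{\omega(N_t)}{\prod_s x_t(s)^{Mx_t(s)}} .$$

Fix a letter $\alpha_0\in S^2$. Encode a personal history $h$ by the vector $V(h)\in\{0,1\}^D$, where $D=n(m^2-1)$, that lists the indicators of $(a_t,y_t)=\alpha$ for $t\le n$ and $\alpha\ne\alpha_0$. Drop the redundant $\alpha_0$ coordinates of $N$ as well. Summing over the histories of the other agents gives
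$$P_\sigma(N,\ h_{0,n}=h)=\Omega(N)\,Q^N_\sigma(h)\,q(N,h),\tag{1}$$
where $Q^N_\sigma$ is the law of $h_{0,n}$ under $Q^N$ and
$$q(N,h)=Q^N\Big(\sum_{i\ge1}V(h_{i,n})=N-V(h)\Big).$$
Neither $\Omega$ nor $q$ depends on $\sigma$.

*Step 2: The realized value of $q$ is rarely small.* By Chebyshev's inequality, the census is interior with probability $1-O(n/M)$.

Given the period-$t$ actions, the number of observation profiles with table $N_t$ is a product of multinomial coefficients. It is at least $(M+1)^{-m^2}e^{MH_t}$, where $H_t$ is the conditional entropy of the observation given the action under $N_t/M$. Each such profile has probability $\omega(N_t)$, so $\omega(N_t)\le(M+1)^{m^2}e^{-MH_t}$. The entropy of $x_t$ minus $H_t$ is the relative entropy of $N_t/M$ with respect to $x_t\otimes x_t$, which is at most their $\chi^2$ divergence. Thus, for interior $N$,
$$\log\Omega(N)\le nm^2\log(M+1)+\frac{4}{\eta^2M}\sum_{t,s,s'}\big(N_t(s,s')-Mx_t(s)x_t(s')\big)^2 .$$

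Given the actions, $N_t(s,s')$ is a sum of at most $M$ indicators with pairwise covariances $O(1/M)$, and its mean is $Mx_t(s)x_t(s')+O(1)$. Each square therefore has expectation $O(M)$. By Markov's inequality, with probability $1-O(n/\Lambda)$ the census is interior and $\Omega(N)\le e^{\Lambda/3}$.

There are at most $(M+1)^{nm^2}\le e^{\Lambda/3}$ censuses. By (1), the probability that the census has these two properties and $q(N,h_{0,n})<e^{-\Lambda}$ is at most $e^{-\Lambda/3}$. Let $\mathcal G$ be the set of interior censuses with $\bar q(N):=\max_hq(N,h)\ge e^{-\Lambda}$. This set does not depend on $\sigma$, and we have shown that $P_\sigma(\mathcal G)=1-O(n/\Lambda)$.

*Step 3: On $\mathcal G$, $q$ hardly depends on $h$.* Under $Q^N$, the letters $(a_{i,t},y_{i,t})$ of each agent $i\ge1$ satisfy the hypothesis of Lemma 2 with $p=\eta^2/2$. For $\xi\in[-\pi,\pi]^D$, take $d_t(\alpha)=\xi_{t,\alpha}$ and $d_t(\alpha_0)=0$. Then $r\ge|\xi|/\sqrt D$, so
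$$\operatorname{Var}\big(e^{i\langle\xi,V(h_{i,n})\rangle}\big)\ge e^{-C\sqrt n}|\xi|^2/D .$$
Choose $c$ so that $C\sqrt c\le1/100$. For large $M$ the right side is at least $|\xi|^2/\Lambda$. Lemma 3 now gives $q(N,h)=\bar q(N)(1+O(M^{-1/3}))$ for all $N\in\mathcal G$ and all $h$.

Let $\nu$ be the distribution on $\mathcal G$ proportional to $\Omega(N)\bar q(N)$. Summing (1) over $h$ and $N\in\mathcal G$ shows that the normalizing constant is $1+O(n/\Lambda)$. Hence $P_\sigma$ is within $O(n/\Lambda)\le M^{-1/60}$ of $\nu(N)Q^N_\sigma(h)$ in total variation.

The bound on $\mathcal L$ follows from Lemma 1, since the periods after $n$ have total weight $\delta^n$. $\square$

*Remark 1.* The proof holds the census fixed, so it is unchanged if the agents also observe the past tables $N_t$. Publishing anonymous statistics does not shorten the horizon in Theorem 1.

## 3.2 Sharpness

Consider a prisoner's dilemma with actions $0$ (cooperate) and $1$ (defect), and
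$$u(a,y)=b(1-y)+ga,\qquad b,g>0,\quad b+g\le1.$$
Fix any $\eta<1/2$. If all agents cooperate as much as the noise allows, each earns $v^*=b(1-\eta)+g\eta$. Against agents who defect as much as it allows, one can earn at most $v_0=b\eta+g$. Assume that $v^*>v_0$. This holds when $g/b$ is small, and it implies $b>g$.

We construct a rule in which each agent keeps a private balance. The balances sum to exactly zero when everyone follows the rule, because each random action is entered with opposite signs by the two partners. Repeated doubling then magnifies any discrepancy in the sum without magnifying the noise.

Fix $\rho\in(0,1/4)$, and set $\mu=1/2-\eta$, $\varepsilon=\mu/400$, and $\varepsilon'=\varepsilon\rho/3$. For a large constant $C_1=C_1(\eta,\rho)$, let
$$\tau=\lceil C_1\log(MT)\rceil,\qquad J=\lceil\log_2M\rceil,\qquad L=\lceil J\tau/\rho\rceil .$$
Time is divided into blocks. Each block has a play phase of $L$ periods followed by $J$ audit rounds of $\tau$ periods. Every agent starts out unalarmed. The *audit rule* is as follows.

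1. In the play phase, defect with probability $\eta$ if unalarmed and $1-\eta$ if alarmed. At the end of the phase, with sums taken over its periods, set the balance to
$$z_i=\frac{3\tau}{\rho L}\Big(\sum_ty_{i,t}-\min\Big\{\sum_ta_{i,t},\ (\eta+\varepsilon')L\Big\}\Big).$$
2. In an audit round, defect with probability $1-\eta$ if the sum of $a_{i,t}-1/2$ so far in the round is below $z_i$, and with probability $\eta$ otherwise. Let $A_i$ and $Y_i$ be the sums of $a_{i,t}-1/2$ and $y_{i,t}-1/2$ over the round. At its end, replace $z_i$ by $2(z_i-A_i+Y_i)$.
3. Become permanently alarmed if ever $|z_i|\ge\mu\tau/20$. Alarmed agents continue to take part in audits.

This rule is $\eta$-smoothed. Define agent 0's *excess* in a block as the sum of $a_{0,t}-y_{0,t}$ over its play phase.

**Lemma 4.** *Suppose that agents $1,\dots,M-1$ use the audit rule, and that $C_1$ and $M$ are large. Given any past and any $\sigma$, a block has both of the following properties with probability at least $1-(MT)^{-2}$.*

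1. *If agent 0 also uses the audit rule and nobody is alarmed at the start of the block, then nobody is alarmed at its end.*
2. *If agent 0's excess is at least $\rho L$, then all other agents are alarmed at its end.*

*Proof.* Call the agents who use the audit rule followers, and let $\bar a_t$ be the average action of all $M$ agents. We first show that, with the stated probability, every follower $i$ satisfies these three conditions.

(a) In the play phase, $\sum_ta_{i,t}\ge(\eta-\varepsilon')L$. If $i$ is unalarmed, also $\sum_ta_{i,t}\le(\eta+\varepsilon')L$.

(b) The quantity $|\sum_t(y_{i,t}-\bar a_t)|$ is at most $\varepsilon'L$ in the play phase and at most $\varepsilon\tau$ in each audit round.

(c) In each round that starts with $|z_i|\le\mu\tau/2$, we have $|z_i-A_i|\le\varepsilon\tau$.

Conditions (a) and (b) follow from Azuma's inequality, because the mean of $y_{i,t}$ given the past and the current actions is within $1/(M-1)$ of $\bar a_t$.

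For (c), the running sum of $a_{i,t}-1/2$ has drift $\mu$ while below $z_i$ and drift $-\mu$ otherwise. By Azuma's inequality we may assume that its martingale part changes by at most $\varepsilon\tau/2$ over every subinterval of the round. The sum must then cross $z_i$, since $\mu\tau-\varepsilon\tau/2>|z_i|$. After its last crossing it drifts toward $z_i$, so it ends within $1/2+\varepsilon\tau/2\le\varepsilon\tau$ of $z_i$.

We have used $O(MJ\tau^2)$ estimates. Each fails with probability at most $2e^{-c'\tau}$, where $c'=c'(\eta,\rho)>0$. A large $C_1$ gives the claimed probability.

Assume (a)–(c). After the play phase, the followers' balances are within $2\varepsilon\tau$ of a common number. After a round that all followers start with $|z_i|\le\mu\tau/2$, their balances are within $4\varepsilon\tau$ of $2\sum_t(\bar a_t-1/2)$. In both cases,
$$|z_i-z_j|\le8\varepsilon\tau=\mu\tau/50\quad\text{for all followers }i,j.\tag{2}$$

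For property 1, note that the observations in each period are a permutation of the actions. By (a), the balances sum to zero after the play phase, and each audit round doubles their sum. Induction using (2) gives $|z_i|\le\mu\tau/50$ throughout the block, so nobody is alarmed.

For property 2, let $Z=\sum_{i\ge1}z_i$. After the play phase, $Z$ is at least $3\tau/(\rho L)$ times agent 0's excess, so $Z\ge3\tau$. Each round replaces $Z$ by $2(Z+A_0-Y_0)\ge2Z-2\tau$. Thus $Z-2\tau$ at least doubles, whatever agent 0 does, and $Z\ge M\tau$ after $J$ rounds.

Consider the first update in the block at which $Z/(M-1)\ge\mu\tau/10$. By induction using (2), at every earlier update all agents $i\ge1$ had $|z_i|\le\mu\tau/2$. So (2) holds for them at this update, and each has $z_i\ge\mu\tau/10-\mu\tau/50>\mu\tau/20$. $\square$

**Theorem 2.** *Let $M\to\infty$ and $T/(\log M)^2\to\infty$. In the game above there are $\eta$-smoothed rules, one for each $(M,\delta)$, such that when all other agents use the rule:*

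1. *agent 0 earns $v^*-o(1)$ by using it too;*
2. *no rule earns him more than $v^*+o(1)$;*
3. *every myopic rule earns him at most $v_0+o(1)$.*

*In particular, the rule is an $o(1)$-equilibrium, and $\liminf\mathcal L\ge v^*-v_0>0$.*

*Proof.* Use the audit rule, at first with $\rho$ fixed. A block has length $O(\log M\cdot\log(MT))=o(T)$. Hence discounting within a block is negligible, any single block has weight $o(1)$, and the audit rounds have total weight at most $\rho+o(1)$. The first block in which Lemma 4 fails, together with all later blocks, has expected weight at most $T(MT)^{-2}=o(1)$.

If agent 0 uses the rule, property 1 gives him at least $v^*-\rho-o(1)$.

Now take any $\sigma$, and write $u(a,y)=b-(b-g)y+g(a-y)$. In a play phase with excess below $\rho L$, his average payoff is at most $b-(b-g)\bar y+\rho$, where $\bar y$ is his average observation. Each observation equals 1 with conditional probability at least $\eta$, so $E(\eta-\bar y)^+\le L^{-1/2}$. These phases therefore pay at most $v^*+\rho$, up to an expected error $o(1)$. After the first block with excess at least $\rho L$, all other agents are alarmed, and play phases pay at most $v_0<v^*$ in expectation. Thus $U(\sigma)\le v^*+2\rho+o(1)$.

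A myopic agent always defects, so his excess in the first block exceeds $\rho L$ with probability $1-o(1)$. He earns at most $v_0+\rho+o(1)$.

Finally, let $\rho$ tend to zero sufficiently slowly. $\square$

*Remark 2.* Suppose that all agents are strategic and tremble with probability $\eta$. If $T/(\log M)^2\to0$, Theorem 1 says that the cooperation an agent receives is asymptotically independent of his rule. In every $o(1)$-equilibrium he must then defect with discounted frequency $1-\eta-o(1)$. So $(\log M)^2$ is also the threshold for community enforcement in approximate equilibrium in this game.

# 4 Belief-Based Rules

The audit rule requires each agent to know his own realized actions. When behavior depends only on observations, a much smaller population is enough.

**Theorem 3.** *Suppose that agents $1,\dots,M-1$ use $\eta$-smoothed belief-based rules. For every $\sigma$, the law of all observations $(y_{i,t})_{0\le i<M,\ t\le n}$ is within $\sqrt{(m-1)n/(\eta M)}$ in total variation of their law when agent 0 randomizes uniformly in every period. Consequently,*
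$$\mathcal L\le2\sqrt{\frac{(m-1)\,T}{\eta M}} .$$

*Proof.* Every rule is a mixture of deterministic rules, so we may assume that agent 0's action is a function of his past observations. Fix all past observations. They determine every other agent's mixed action and agent 0's action $s$. We compare the law of the current observations with their law when agent 0 randomizes uniformly.

Generate the matching by splitting the agents at random into two halves, with agent 0 in the first, and then choosing a uniform bijection between the halves. Reveal the split, the actions of the second half, and the observations of the first half. Let $G$ be the set of agents in the first half who observed the same action as agent 0. If $k\ge1$ members of the second half play a given action, agent 0 observes it with probability $2k/M$, and then $|G|=k$. Hence $E(1/|G|)\le2m/M$.

Each agent $i\ge1$ can be regarded as choosing uniformly with probability $m\eta$, and from some other distribution otherwise. Let $H$ consist of agent 0 and the members of $G$ who choose uniformly. Given $G$, the variable $|H|-1$ is binomial, so $E(1/|H|\mid G)\le1/(m\eta|G|)$. Reveal $H$, along with the actions and partners of the agents in the first half who are not in $H$. The law of everything revealed does not depend on agent 0's action.

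The only observations left are those of the partners of $H$. These partners all played the same action, so they receive the actions of $H$ in uniformly random order. If agent 0 randomizes uniformly, these $|H|$ observations are independent and uniform. If he plays $s$, their likelihood ratio is $m/|H|$ times the number of them that equal $s$. The $\chi^2$ divergence is $(m-1)/|H|$, and this bounds the relative entropy.

Averaging, each period contributes relative entropy at most $2(m-1)/(\eta M)$. The chain rule and Pinsker's inequality give the first claim. The second follows from Lemma 1 and Jensen's inequality, since $(1-\delta)\sum_t\delta^{t-1}t=T$. $\square$

*Remark 3.* Theorem 3 covers SFP with arbitrary heterogeneous priors and perturbations, and it does not involve the slope of the smoothed best response. The example at the end of the next section shows that the exponent of $M$ in the condition $T=o(M)$ cannot be improved.

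# 5 Stochastic Fictitious Play: The Critical Exponent

Let $F:\Sigma\to\Sigma$ be a twice continuously differentiable smoothed best response, with all coordinates at least $\eta$. The agents have a common prior with mean $\theta^\circ\in\Sigma$ and weight $\kappa\ge1$. Their beliefs
$$\theta_{i,n}=\frac{\kappa\theta^\circ+\sum_{t\le n}y_{i,t}}{\kappa+n}$$
differ because their observations do. Each agent $i\ge1$ plays $F(\theta_{i,n})$ in period $n+1$, so agent 0 faces the distribution $X_n=\frac1{M-1}\sum_{i\ge1}F(\theta_{i,n})$. Define his *influence* by
$$I(M,n)=\sup\,\big|E_\sigma\psi(X_k)-E_{\sigma'}\psi(X_k)\big|,$$
where the supremum is over priors, dates $k\le n$, rules $\sigma$ and $\sigma'$, and 1-Lipschitz functions $\psi$.

Let $\Phi$ be the semi-flow of the representative-agent dynamic
$$\dot\theta=f(\theta):=F(\theta)-\theta.\tag{Unitary}$$
Its *maximal expansion rate* is
$$\lambda=\lim_{t\to\infty}\frac1t\log\max_{\theta\in\Sigma}|D\Phi_t(\theta)|,$$
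where $|D\Phi_t|$ is the operator norm on the tangent space of $\Sigma$. By submultiplicativity the limit exists and equals the infimum over $t>0$. We have $\lambda>0$ whenever (Unitary) has a linearly unstable rest point. Since $\Sigma$ is convex, $\Phi_t$ has Lipschitz constant $O(e^{\lambda't})$ for every $\lambda'>\lambda$.

Let $\bar\theta_n$ be the average of $\theta_{i,n}$ over all $M$ agents, and let $t_n=\sum_{k=1}^n1/(\kappa+k)$. Write agent 0's mixed action in period $n+1$ as $F(\theta_{0,n})+Mw_n$. Thus $|w_n|\le2/M$ always, and $w_n=0$ when he follows SFP. Set
$$\varepsilon_k=\big(M(\kappa+k)\big)^{-1/2}+(\kappa+k)^{-1}+M^{-2}.$$

**Lemma 5.** *Let $\lambda'>\max(\lambda,0)$, and suppose that $|w_j|\le\bar w$ for $k\le j<n$. Then*
$$E\big|\bar\theta_n-\Phi_{t_n-t_k}(\bar\theta_k)\big|\le C(\varepsilon_k+\bar w)e^{\lambda'(t_n-t_k)}
\quad\text{and}\quad E|X_n-F(\bar\theta_n)|\le C(\varepsilon_n+1/M),$$
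*where $C$ depends only on $F$ and $\lambda'$.*

**Lemma 6.** *If $\lambda>0$, there is $c>0$ with the following property. For every large $t$ there are $x\in\Phi_1(\Sigma)$, $x'\in\Sigma$, and $s\le t$ such that*
$$|x-x'|\le e^{-(\lambda-o(1))t}\quad\text{and}\quad|F(\Phi_s(x))-F(\Phi_s(x'))|\ge c.$$

*Proofs.* See Appendix. $\square$

**Theorem 4.** *Let $\alpha^*=1+1/\lambda$ if $\lambda>0$, and $\alpha^*=\infty$ otherwise.*

1. *If $\alpha<\alpha^*$, then $I(M,M^\alpha)\to0$, and $\mathcal L\to0$ uniformly over priors and over $T\le M^\alpha$.*
2. *If $\alpha>\alpha^*$, then $\liminf_{M\to\infty}I(M,M^\alpha)>0$.*

*Proof.* 1. Fix a small $\gamma>0$, and let $k=\lfloor M^{1-\gamma}\rfloor$. By Theorem 3, the law of all beliefs up to date $k$ is independent of $\sigma$ up to $O(M^{-\gamma/2})$. For $k<n\le M^\alpha$, Lemma 5 and the inequality $e^{t_n-t_k}\le n/k$ give
$$E_\sigma\big|X_n-F(\Phi_{t_n-t_k}(\bar\theta_k))\big|=O\big(M^{-1+\gamma+\lambda'(\alpha-1+\gamma)}\big).$$
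The exponent is negative when $\gamma$ is small and $\lambda'$ is close to $\max(\lambda,0)$. So $X_n$ is close to a fixed function of $\bar\theta_k$, and $I(M,M^\alpha)\to0$.

To bound $\mathcal L$, choose $\alpha'\in(\alpha,\alpha^*)$. Periods after $M^{\alpha'}$ have weight $o(1)$, and periods up to $\sqrt M$ are covered by Theorem 3 and Lemma 1. For the remaining periods, let $\psi(x)=\max_su(s,x)$. A rule $\sigma$ earns at most $E_\sigma\psi(X_n)$ in period $n+1$. Since $X_n$ moves by $O(1/n)$ per period, the average of agent 0's last $\lfloor\sqrt n\rfloor$ observations estimates it with expected error $O(n^{-1/4})$. A myopic rule $\sigma'$ does at least as well as a best response to this estimate, so it earns at least $E_{\sigma'}\psi(X_n)-O(n^{-1/4})$. The difference vanishes because $I(M,M^{\alpha'})\to0$.

2. Fix $\gamma\in(0,1/4)$, and apply Lemma 6 with $t=(1+\gamma)(\log M)/\lambda$. Then $|x-x'|\le M^{-1-\gamma+o(1)}$. Choose the prior so that $\Phi_1(\theta^\circ)=x$ and $\kappa=M^{1+4\gamma}$. This makes $\varepsilon_k=O(M^{-1-2\gamma})$ for every $k$.

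Let $\sigma$ be SFP. To define $\sigma'$, set
$$z(r)=\Phi_r(\theta^\circ)+r(x'-x),\qquad w(r)=\dot z(r)-f(z(r)),\qquad 0\le r\le1.$$
The path $z$ lies in $\Sigma$, because the coordinates of $\Phi_r(\theta^\circ)$ are at least $\eta r/2$. The coordinates of $w(r)$ sum to zero, and $|w(r)|=O(|x-x'|)=o(1/M)$. So there is a rule $\sigma'$ that uses $w_n=w(t_n)$ while $t_n<1$ and follows SFP afterwards.

Apply the finite-time estimate in the proof of Lemma 5 to the equation $\dot z=f(z)+w$. At the first date with $t_n\ge1$, the average belief is within $O(\varepsilon_0)$ in expectation of $x$ under $\sigma$, and of $x'$ under $\sigma'$. By Lemma 5 with $\bar w=0$, the expected error after a further time $s\le t$ is $O(\varepsilon_0e^{\lambda't})$. This tends to zero for $\lambda'$ close to $\lambda$.

At the first date $n$ with $t_n\ge1+s$, we therefore have $|E_\sigma X_n-E_{\sigma'}X_n|\ge c-o(1)$. Finally, $n=O(\kappa e^t)=O(M^{1+4\gamma+(1+\gamma)/\lambda})$, which is below $M^\alpha$ when $\gamma$ is small. $\square$

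**A Stag Hunt** The same exponent can govern payoffs. Let $u(A,A)=1$, $u(A,B)=0$, and $u(B,\cdot)=1/2$, and identify a belief with the probability of $A$. The logit response $F(\theta)=1/(1+e^{-\beta(\theta-1/2)})$ has maximal slope $K=\beta/4$, attained at the rest point $1/2$. Take $\beta\ge14$. Then $\lambda=K-1$, so $\alpha^*=K/(K-1)$, and the upper rest point $x^+$ exceeds $0.99$.

Let $T=M^\alpha$ with $\alpha>\alpha^*$. Use the construction above with $\theta^\circ=x=1/2$ and $x'=1/2+M^{-1-\gamma}$, but take $\kappa=T/(M^{(1+\gamma)/\lambda}\log M)$. This exceeds $M^{1+4\gamma}$ for small $\gamma$. At dates of order $T$, we have $t_n=(1+\gamma)(\log M)/\lambda+\log\log M+O(1)$. By then the orbit of $x'$ has approached $x^+$, and the approximation error still tends to zero. So the payoff of $\sigma'$ tends to $u(x^+,x^+)>0.98$.

A myopic agent who breaks ties by a fair coin treats $A$ and $B$ symmetrically. He meets $A$ with probability $1/2$ in every period and earns at most $3/4$. Thus the worst-case loss over priors vanishes for $\alpha<K/(K-1)$ and eventually exceeds $1/5$ for $\alpha>K/(K-1)$. For the slope $K=3.5$ used in the simulations of Fudenberg and Takahashi, the critical horizon is $M^{1.4}$.

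# 6 Concluding Remarks

## 6.1 Related Literature

The closest work is Ellison [1997], who adds one rational agent to a population of exact fictitious players with personal histories. He shows that contagion can make non-myopic play profitable, and that in $2\times2$ games it favors the risk-dominant equilibrium. We allow all finite symmetric games and all smoothed rules, and we let the population and the horizon grow together. In continuum models, such as Hu, Soh, and Piliouras [2023] and Fudenberg and He [2026], a single agent has no effect on aggregate play by construction.

The idea that noise makes small players negligible is developed by Green [1980], Sabourian [1990], Levine and Pesendorfer [1995], Fudenberg, Levine, and Pesendorfer [1998], and Al-Najjar and Smorodinsky [2001]. Pai, Roth, and Ullman [2017] obtain quantitative bounds when the signals are insensitive to any one player's action. In our model each action is observed exactly by one partner, and Theorem 2 shows that the population can pool these observations.

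Ellison [1994] shows that community enforcement tolerates noise that is small enough given the population size. Deb, Sugaya, and Wolitzky [2020] prove a folk theorem for a fixed population, and Sugaya and Wolitzky [2020] prove an anti-folk theorem when some agents are commitment types. In Theorem 2 the noise stays fixed as the population grows, and it is independent over time.

Several techniques are borrowed. The decomposition of an action into a uniform part and a remainder in Theorem 3 is the "privacy blanket" of Balle et al. [2019]. Boczkowski et al. [2018] prove a related linear lower bound for spreading a rumor through noisy observations. The audit rule combines the correction and magnification of errors in the feedback code of Schalkwijk and Kailath [1966] with the doubling of a conserved discrepancy in Angluin, Aspnes, and Eisenstat [2008]. The processes in Lemma 2 are the sources of Santha and Vazirani [1986]. Lemma 3 uses the classical method of exponential tilting and Fourier inversion. Lemma 5 is a deterministic approximation in the manner of Benaïm and Weibull [2003], and the choice of time in Lemma 6 follows Pliss [1972].

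## 6.2 Conclusion

The large-population defense of myopia depends on how agents learn. For SFP and other smoothed belief-based rules, it holds whenever the population is large relative to the horizon. A defense that covers all smoothed rules holds when $\log M$ is large relative to $\sqrt T$, and fails when it is small.

The results have limits. The constants in Theorems 1 and 2 are not suitable for calibration. Theorem 2 uses a purpose-built rule and gives an approximate equilibrium. We do not know the threshold for exact equilibrium, or for a particular rule such as regret matching. The second part of Theorem 4 uses a prior chosen for the given $M$, so it does not say that an agent is influential under typical priors. Finally, we have treated only synchronous uniform matching, and the thresholds for asynchronous clocks and networks remain open.

# Appendix

*Proof of Lemma 3.* For $|\zeta|\le D^{-1/2}$, tilt the law of each $V_j$ by the density proportional to $e^{\langle\zeta,V_j\rangle}$. This density is at least $1/e$, so every variance is at least $1/e$ times its original value. Under any such tilt,
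$$\operatorname{Var}\big(e^{i\langle\xi,V_j\rangle}\big)\ge|\xi|^2/(e\Lambda).\tag{3}$$
Letting $\xi\to0$ shows that the covariance matrix of $V_j$ has all eigenvalues at least $1/(e\Lambda)$.

The function $\Psi(\zeta)=\log Ee^{\langle\zeta,V-z\rangle}$ therefore has Hessian at least $M/(3\Lambda)$ on this ball. It satisfies $\Psi(0)=0$ and $\Psi\ge\log P(V=z)\ge-\Lambda$. By strong convexity, its minimizer $\zeta^*$ on the ball has $|\zeta^*|^2\le6\Lambda^2/M$. So $\zeta^*$ is interior, and $V$ has mean $z$ under the corresponding tilted law $P^*$. Since
$$\frac{P(V=z+v)}{P(V=z)}=e^{-\langle\zeta^*,v\rangle}\frac{P^*(V=z+v)}{P^*(V=z)}$$
and $\langle\zeta^*,v\rangle=O(\Lambda^{3/2}M^{-1/2})$, it suffices to prove the claim for $P^*$.

Let $\varphi(\xi)=E^*e^{i\langle\xi,V-z\rangle}$. Fourier inversion gives
$$(2\pi)^DP^*(V=z+v)=\int_{[-\pi,\pi]^D}\varphi(\xi)e^{-i\langle\xi,v\rangle}\,d\xi .$$
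Let $B$ be the ball $|\xi|\le\Lambda^2M^{-1/2}$. On $B$, each centered variable $\langle\xi,V_j-E^*V_j\rangle$ is at most $\Lambda^{5/2}M^{-1/2}$ in absolute value. The corresponding factor of $\varphi$ has real part at least $1/2$ and imaginary part $O(\Lambda^{15/2}M^{-3/2})$. The argument of the integrand is thus $O(\Lambda^{15/2}M^{-1/2})=O(M^{-1/3})$. Hence the integral over $B$ equals
$$\big(1+O(M^{-1/3})\big)\int_B|\varphi(\xi)|\,d\xi .$$

The ball $B$ contains the centered cube of side $1/(MD)$, on which $|\varphi|\ge1/2$. So $\int_B|\varphi|\ge\frac12(MD)^{-D}\ge e^{-\Lambda^2}$ for large $M$. By (3), $|\varphi(\xi)|\le\exp(-M|\xi|^2/(6\Lambda))$, so the integral outside $B$ is at most $(2\pi)^De^{-\Lambda^3/6}$ in absolute value. This is negligible in comparison. Since $\int_B|\varphi|$ does not depend on $v$, the lemma follows. $\square$

*Proof of Lemma 5.* Let $\bar a_n$ be the average action of all agents. Observations are a permutation of actions, so
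$$\theta_{i,n}-\bar\theta_n=\frac1{\kappa+n}\sum_{j\le n}(y_{i,j}-\bar a_j).$$
Each summand is a bounded martingale difference plus a term of size $O(1/M)$. Hence $E|\theta_{i,n}-\bar\theta_n|^2\le C((\kappa+n)^{-1}+M^{-2})$.

Let $e_n=\frac1M\sum_{i\ge0}F(\theta_{i,n})-F(\bar\theta_n)$. The linear terms cancel in the Taylor expansion around $\bar\theta_n$, so $E|e_n|\le C\varepsilon_n$. This proves the second claim.

The average belief satisfies
$$\bar\theta_{n+1}-\bar\theta_n=\frac{f(\bar\theta_n)+w_n+e_n+U_{n+1}}{\kappa+n+1},$$
where $U_{n+1}$ is $\bar a_{n+1}$ minus its conditional mean. Since the agents randomize independently, $E|U_{n+1}|^2\le1/M$.

Consider an interval of dates after $k$ over which $t_n$ increases by at most 2. By Doob's inequality, the largest partial sum of the terms in $U$ has expectation $O((M(\kappa+k))^{-1/2})$. The terms in $e_n$ contribute $O(\varepsilon_k)$, and the discretization error is $O(1/(\kappa+k))$. By Gronwall's inequality, the expected distance from the solution of (Unitary) with the same starting point is at most $C(\varepsilon_k+\bar w)$ over the interval. If $w_n=w(t_n)$ for a deterministic function $w$ with bounded Lipschitz constant, the same argument gives distance $C\varepsilon_k$ from the solution of $\dot z=f(z)+w$.

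Divide the dates from $k$ to $n$ into such intervals, with $t_n$ increasing by at least 1 over each one except the last. An error made in an interval that ends at date $j$ is multiplied by at most $Ce^{\lambda'(t_n-t_j)}$ under the remaining flow. Summing this geometric series proves the first claim. $\square$

*Proof of Lemma 6.* We have $\max_\Sigma|D\Phi_{t+1}|\ge e^{\lambda(t+1)}$. So there are $x\in\Phi_1(\Sigma)$ and a unit tangent vector $v$ such that $v_s=D\Phi_s(x)v$ satisfies $|v_t|\ge c_0e^{\lambda t}$, with $c_0>0$ independent of $t$.

Let $t^*$ maximize $|v_s|e^{-3\lambda s/4}$ over $[0,t]$. Then
$$c_0e^{\lambda t/4+3\lambda t^*/4}\le|v_{t^*}|\le e^{\lambda t^*+o(t)} .$$
It follows that $t^*=t-o(t)$ and $|v_{t^*}|\ge e^{(\lambda-o(1))t}$. Moreover, $|v_s|\le|v_{t^*}|e^{-3\lambda(t^*-s)/4}$ for all $s\le t^*$.

For a small constant $c_1$, let $x'=x+c_1v/|v_{t^*}|$. This point lies in $\Sigma$ for large $t$, because the coordinates of $x$ are at least $\eta/2$. Let $\Delta_s=\Phi_s(x')-\Phi_s(x)$. Variation of constants gives
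$$\Big|\Delta_s-\frac{c_1v_s}{|v_{t^*}|}\Big|\le C\int_0^se^{5\lambda(s-r)/4}|\Delta_r|^2\,dr .$$
As long as $|\Delta_r|\le2c_1e^{-3\lambda(t^*-r)/4}$ for $r\le s$, the right side is at most $C'c_1^2e^{-3\lambda(t^*-s)/2}$. If $C'c_1\le1/2$, the assumed bound therefore persists up to $t^*$, and $|\Delta_{t^*}|\ge c_1/2$.

Finally, $\dot\Delta_s=F(\Phi_s(x'))-F(\Phi_s(x))-\Delta_s$, so
$$|\Delta_{t^*}|\le|\Delta_0|+\max_{s\le t^*}|F(\Phi_s(x'))-F(\Phi_s(x))| .$$
Since $\Delta_0\to0$, the lemma holds with $c=c_1/3$. $\square$
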